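# A Short Proof of Strong Convergence of an Inertial Method for Consistent Proximal Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mamat, Suparatulatorn and Cholamjiak showed that, under three conditions on its parameters, an inertial Halpern-type method for a consistent proximal split feasibility problem in Hilbert spaces converges strongly to the solution nearest to the anchor. We give a short proof of their theorem. The error caused by anchoring is bounded through the value of a quadratic penalty problem, which does not depend on the iterates. The proof therefore needs no boundedness argument for the iterates, no subsequence of them, and no case analysis of their monotonicity. We also explain why consistency cannot be dropped.

**Keywords.** Proximal split feasibility problem; Halpern iteration; Inertial method; Quadratic penalty; Strong convergence

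**MSC.** 47H09; 47J25; 90C25

## 1. Introduction

Throughout, $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, $\lambda>0$, and the functions $f:H_1\to\mathbb R\cup\{+\infty\}$ and $g:H_2\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous. The *proximal split feasibility problem* is

$$\min_{x\in H_1}\ f(x)+g_\lambda(Ax),\qquad\text{where}\quad g_\lambda(y)=\min_{v\in H_2}\Big\{g(v)+\frac1{2\lambda}\|v-y\|^2\Big\}. \tag{1.1}$$

We call it *consistent* if the closed convex set

$$\Gamma=\{x\in\arg\min f:\ Ax\in\arg\min g\}$$

is nonempty. In that case $\Gamma$ is the solution set of (1.1), because $g_\lambda\ge\min g$ with equality exactly on $\arg\min g$. For the indicator functions of closed convex sets $C$ and $Q$ we have $\Gamma=C\cap A^{-1}(Q)$, which gives the split feasibility problem.

The methods discussed here use the quantities

$$h(x)=\tfrac12\|(I-\operatorname{prox}_{\lambda g})Ax\|^2,\qquad l(x)=\tfrac12\|(I-\operatorname{prox}_{\lambda f})x\|^2,$$

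$$\nabla h(x):=A^*(I-\operatorname{prox}_{\lambda g})Ax,\qquad \nabla l(x):=(I-\operatorname{prox}_{\lambda f})x,$$

and $\theta(x)=\|\nabla h(x)+\nabla l(x)\|$. The customary symbols $\nabla h$ and $\nabla l$ are only names for these operators, since $h$ and $l$ need not be differentiable or convex.

Building on López *et al.* [7], Moudafi and Thakur [10] gave a weakly convergent method for (1.1) whose step size does not involve $\|A\|$. Shehu and Iyiola [12] obtained weak convergence for an inertial method based on the step

$$y\longmapsto y-\rho\,\frac{h(y)+l(y)}{\theta^2(y)}\big(\nabla h(y)+\nabla l(y)\big),\qquad 0<\rho<4. \tag{1.2}$$

Mamat, Suparatulatorn and Cholamjiak [9] added Halpern's averaging [6] with an anchor $u$. Their main result [9, Theorem 3.2] is strong convergence to the metric projection $x^*=P_\Gamma u$, under conditions (C1)–(C3) below.

**Remark 1.1.** The standing assumption of [9] is worded as solvability of (1.1), but the proof there uses consistency from its first estimate onwards. Consistency is necessary for the conclusion, and solvability alone does not suffice; see Remark 3.3 and Example 4.1.

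The proof in [9] first bounds the iterates and derives a recursion containing $\langle u-x^*,x_{n+1}-x^*\rangle$. It then treats two cases, one of them by Maingé's lemma [8]. There are shorter ways to organize such arguments. The lemma of Saejung and Yotkaew [11] packages the case analysis as a statement about real sequences. Barros *et al.* [2] use a related sequence lemma for a non-inertial iteration in $\mathbb R^n$. The shortest route I know, which I attribute from memory to Wang and Xu [13], absorbs the negative residual term into $b_n$ in a recursion $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$. One then bounds the iterates, selects a subsequence realizing $\limsup b_n$, shows that residuals and increments vanish along it, identifies a weak cluster point, and applies the variational inequality for $P_\Gamma u$.

In this note we avoid that asymptotic study of the iterates. We expand $\|x_{n+1}-x^*\|^2$ exactly and keep the negative term of the expansion. Together with the decrease produced by (1.2), it forms a quadratic penalty function for the problem of projecting $u$ onto $\Gamma$. Replacing this function by its infimum leaves an error that is fixed before the algorithm starts and tends to zero. Weak compactness is still used once, in a lemma that does not involve the algorithm.

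The ingredients are classical, and the contribution is this way of combining them. Values of penalized problems also occur in the analysis of evolution equations by Attouch, Cabot and Czarnecki [1]. Section 2 contains two lemmas, Section 3 the theorem, and Section 4 two examples.

## 2. Preliminaries and Lemmas

In a real Hilbert space, expanding the squares gives

$$\|\alpha a+(1-\alpha)b\|^2=\alpha\|a\|^2+(1-\alpha)\|b\|^2-\alpha(1-\alpha)\|a-b\|^2. \tag{2.1}$$

For a proper, convex and lower semicontinuous function $\varphi$, the point $\operatorname{prox}_{\lambda\varphi}x$ is the unique minimizer of $\varphi+\frac1{2\lambda}\|\cdot-x\|^2$. We use two standard facts about $S=I-\operatorname{prox}_{\lambda\varphi}$ [3, Chapter 12]. Its zeros are the minimizers of $\varphi$, and it is *firmly nonexpansive*:

$$\|Sx-Sw\|^2\le\langle Sx-Sw,\,x-w\rangle\quad\text{for all }x,w.$$

Define $B,R:H_1\to H_1\times H_2$ by

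$$Bx=(x,Ax),\qquad Rx=\big((I-\operatorname{prox}_{\lambda f})x,\ (I-\operatorname{prox}_{\lambda g})Ax\big),$$

and put $L=\sqrt{1+\|A\|^2}$, so that $\|B\|\le L$. Then

$$\Gamma=R^{-1}(0),\qquad h(x)+l(x)=\tfrac12\|Rx\|^2,\qquad \nabla h(x)+\nabla l(x)=B^*Rx.$$

Firm nonexpansiveness in the two coordinates gives

$$\|Rx-Rw\|^2\le\langle Rx-Rw,\,B(x-w)\rangle\quad\text{for all }x,w\in H_1. \tag{2.2}$$

In particular, $R$ is $L$-Lipschitz.

The first lemma is the usual estimate for the step (1.2) (cf. [7, 9, 12]), with the residual evaluated at the new point.

**Lemma 2.1.** *Let $p\in\Gamma$, $y\in H_1$ and $0<\rho<4$. Let $z$ be the image of $y$ under (1.2), with $z=y$ if $\theta(y)=0$. Then*

$$\|z-p\|^2\le\|y-p\|^2-\frac{\rho(4-\rho)}{36L^2}\,\|Rz\|^2 .$$

*Proof.* Put $v=B^*Ry$. By (2.2), $\langle v,y-p\rangle\ge\|Ry\|^2$. If $v=0$, then $Rz=Ry=0$ and the claim holds. Otherwise put $s=\|Ry\|^2/(2\|v\|)$. Then $z=y-\rho s\,v/\|v\|$, so

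$$\|z-p\|^2\le\|y-p\|^2-4\rho s^2+\rho^2s^2=\|y-p\|^2-\rho(4-\rho)s^2 .$$

From $\|v\|\le L\|Ry\|$ we get $\|Ry\|\le2Ls$. Hence $\|Rz\|\le\|Ry\|+L\rho s\le6Ls$, and the claim follows. □

The second lemma is the convergence of Courant's quadratic penalty method [5] in our setting. Its proof includes the instance of Browder's demiclosedness principle [4] that we need.

**Lemma 2.2.** *Let $\Gamma\neq\emptyset$, $u\in H_1$ and $d=\operatorname{dist}(u,\Gamma)$. For $t>0$ define*

$$m(t)=\inf_{x\in H_1}\big\{\|x-u\|^2+t\|Rx\|^2\big\}.$$

*Then $m(t)\to d^2$ as $t\to\infty$.*

*Proof.* The function $m$ is nondecreasing, and the choice $x=P_\Gamma u$ shows that $m\le d^2$. So $m$ has a limit $M\le d^2$. For each integer $k\ge1$ choose $w_k$ with

$$\|w_k-u\|^2+k\|Rw_k\|^2\le M+1/k .$$

Then $Rw_k\to0$, and $\{w_k\}$ is bounded, so a subsequence $\{w_{k_j}\}$ converges weakly to some $w$. Take $x=w_{k_j}$ in (2.2). The left side tends to $\|Rw\|^2$. The right side tends to $0$, since its first factor converges strongly and its second converges weakly to $0$. Thus $w\in\Gamma$, and

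$$d^2\le\|w-u\|^2\le\liminf_{j\to\infty}\|w_{k_j}-u\|^2\le M. \qquad\square$$

## 3. Main Results

**Algorithm 3.1** ([9]). *Choose $x_0,x_1,u\in H_1$, and for $n\ge1$ compute*

$$\begin{cases}
y_n=x_n+\beta_n(x_n-x_{n-1}),\\[2pt]
z_n=y_n-\rho_n\dfrac{h(y_n)+l(y_n)}{\theta^2(y_n)}\big(\nabla h(y_n)+\nabla l(y_n)\big),\\[6pt]
x_{n+1}=\alpha_nu+(1-\alpha_n)z_n,
\end{cases} \tag{3.1}$$

*where $z_n=y_n$ if $\theta(y_n)=0$.*

In [9] the step is defined only when $\theta(y_n)\ne0$, so every infinite sequence generated there is covered. If $\Gamma\neq\emptyset$ and $\theta(y_n)=0$, the proof of Lemma 2.1 shows that $y_n\in\Gamma$, which also justifies the stopping test of [9].

The following is [9, Theorem 3.2], without its hypothesis $\sup_n\beta_n<1$.

**Theorem 3.2.** *Let $\Gamma\ne\emptyset$, and let $\alpha_n\in(0,1)$, $\rho_n\in(0,4)$ and $\beta_n\ge0$ be such that*

- (C1) $\alpha_n\to0$ *and* $\sum_{n=1}^\infty\alpha_n=\infty$;
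- (C2) $\sigma:=\inf_n\rho_n(4-\rho_n)>0$;
- (C3) $e_n:=\dfrac{\beta_n}{\alpha_n}\|x_n-x_{n-1}\|\to0$.

*Then the iterates $x_n$ of (3.1) converge in norm to $x^*=P_\Gamma u$.*

*Proof.* Put $d=\|u-x^*\|$, $c=\sigma/(36L^2)$ and $a_n=\|x_n-x^*\|^2$. By (2.1) and Lemma 2.1,

$$\begin{aligned}
a_{n+1}&=\alpha_nd^2+(1-\alpha_n)\|z_n-x^*\|^2-\alpha_n(1-\alpha_n)\|z_n-u\|^2\\
&\le(1-\alpha_n)\|y_n-x^*\|^2+\alpha_n\Big[d^2-(1-\alpha_n)\Big(\|z_n-u\|^2+\frac c{\alpha_n}\|Rz_n\|^2\Big)\Big]\\
&\le(1-\alpha_n)\|y_n-x^*\|^2+\alpha_n\eta_n,
\end{aligned}$$

where $\eta_n:=d^2-(1-\alpha_n)\,m(c/\alpha_n)$. By (C1) and Lemma 2.2, $\eta_n\to0$.

Since $\|y_n-x_n\|=\alpha_ne_n$ and $2e_n\sqrt{a_n}\le\frac12a_n+2e_n^2$, we have

$$\|y_n-x^*\|^2\le(\sqrt{a_n}+\alpha_ne_n)^2\le\Big(1+\frac{\alpha_n}2\Big)\big(a_n+2\alpha_ne_n^2\big).$$

Using $(1-\alpha_n)(1+\frac{\alpha_n}2)\le1-\frac{\alpha_n}2$, we obtain

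$$a_{n+1}\le\Big(1-\frac{\alpha_n}2\Big)a_n+\alpha_n\big(\eta_n+2e_n^2\big). \tag{3.2}$$

Given $\varepsilon>0$, choose $N$ such that $\eta_n+2e_n^2\le\varepsilon/2$ for all $n\ge N$. For these $n$, (3.2) gives $a_{n+1}-\varepsilon\le(1-\frac{\alpha_n}2)(a_n-\varepsilon)$, and therefore

$$a_{n+1}\le\varepsilon+a_N\prod_{k=N}^n\Big(1-\frac{\alpha_k}2\Big).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Since $\varepsilon$ is arbitrary, $a_n\to0$. □

The last step is the elementary case of a well-known lemma on recursive inequalities (see Xu [14]).

**Remark 3.3.** Assuming $\Gamma\ne\emptyset$ loses nothing. Without this assumption, suppose that (C1)–(C3) hold, that $\theta(y_n)\neq0$ for all $n$ as in [9], and that $x_n$ converges strongly to some $\bar x$. Then $y_n\to\bar x$ by (C3), and $z_n=(x_{n+1}-\alpha_nu)/(1-\alpha_n)\to\bar x$. Moreover $\rho_n\ge\sigma/4$, so

$$\|z_n-y_n\|=\frac{\rho_n\|Ry_n\|^2}{2\|B^*Ry_n\|}\ge\frac{\sigma}{8L}\|Ry_n\| .$$

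Since $R$ is continuous, $R\bar x=0$. Thus $\bar x\in\Gamma$.

## 4. Examples

The first example supports Remark 1.1. The second shows that (3.2) also gives a rate under additional assumptions.

**Example 4.1.** Let $H_1=H_2=\mathbb R$ and $A=I$, and let $f$ and $g$ be the indicator functions of $\{0\}$ and $\{1\}$. Problem (1.1) has the unique solution $0$, but $\Gamma=\emptyset$. Take $u=0$, $\alpha_n=1/(n+1)$, $\beta_n=0$, $\rho_n=2$ and $x_0=x_1=\sqrt2$. Then (C1)–(C3) hold, and (3.1) becomes

$$x_{n+1}=\frac n{n+1}\cdot\frac{x_n-1}{2x_n-1}.$$

By induction every $x_n$ is irrational, so $\theta(y_n)=|2x_n-1|\ne0$. By Remark 3.3, the sequence does not converge.

**Example 4.2.** In the setting of Theorem 3.2, suppose that there are $\kappa>0$ and $\gamma\in(0,1]$ with

$$\operatorname{dist}(x,\Gamma)\le\kappa\|Rx\|^\gamma\quad\text{whenever }\|x-u\|\le d .$$

Put $q=\gamma/(2-\gamma)$. Suppose also that $\alpha_n=(n+1)^{-b}$ with $0<b<1$, and that $e_n^2=O(\alpha_n^q)$.

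If $\|x-u\|\le d$, then

$$d^2-\|x-u\|^2\le2d\,(d-\|x-u\|)\le2d\kappa\|Rx\|^\gamma .$$

For all other $x$ the left side is negative. Hence

$$d^2-m(t)\le\sup_{r\ge0}\,(2d\kappa r^\gamma-tr^2)=O(t^{-q}).$$

Since $q\le1$, it follows that $\eta_n=O(\alpha_n^q)$. Thus (3.2) gives $a_{n+1}\le(1-\frac{\alpha_n}2)a_n+C\alpha_n^{1+q}$ for some constant $C$.

Because $b<1$, we have $\alpha_{n+1}^q\ge(1-\frac{\alpha_n}4)\alpha_n^q$ for all large $n$. Induction then gives $a_n\le D\alpha_n^q$ for a sufficiently large $D\ge4C$, that is,

$$\|x_n-x^*\|=O\big(\alpha_n^{\gamma/(4-2\gamma)}\big).$$

This exponent was obtained by Barros *et al.* [2] for non-inertial Halpern iterations in $\mathbb R^n$ under a Hölder error bound.
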